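# Spectral Equivalence for Mass-Lumped FEEC using a Common Triangular Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabetić proved that the mass-lumped and consistent FEEC discretizations of the Hodge-Dirac operator, the mixed Hodge-Laplacians and a magnetostatics system are spectrally equivalent. The setting is Whitney forms with essential boundary conditions on shape-regular meshes of a topologically trivial domain, with a lumped norm that is $h$-uniformly equivalent to the $L^2$ norm. We give a shorter proof under the same hypotheses. One change of variables makes the consistent and the lumped system block triangular at the same time, with mass operators on the diagonal, and forward substitution then gives the result. Beyond linear algebra, we use only the exactness and the usual $L^2$ Poincaré inequality of the Whitney complex. The proof also shows that, when the lumped system is inverted exactly, the preconditioned operator has real, positive eigenvalues lying between the squares of the two norm-equivalence constants.

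## 1 Introduction

In [7], Dabetić preconditions three indefinite systems from finite element exterior calculus (FEEC) by multigrid cycles for their mass-lumped counterparts. The theoretical basis is the spectral equivalence of the lumped and consistent operators [7, Theorems 3.14, 3.17 and 3.20]. As reported there, a result of this kind for discrete exterior calculus and the Hodge-Dirac operator appeared earlier in [6].

The proof in [7] starts by establishing a Hodge decomposition and a Poincaré inequality for the lumped inner product. It then needs six stability estimates, one for each problem and each inner product. These come from three different arguments: the inf-sup proof of Leopardi and Stern [11] for the Hodge-Dirac operator, the one in [1] for the Hodge-Laplacian, and the Babuška-Brezzi theorem [3] for magnetostatics. The estimates are finally combined as in operator preconditioning [9].

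In this article, we replace the lumped Hodge theory and the three stability arguments by a substitution. The magnetostatics problem in vector proxies shows how it works. For an arbitrary inner product $m$, its bilinear form is

$$
m(\operatorname{grad}\sigma,v)+m(\operatorname{curl}u,\operatorname{curl}v)+m(u,\operatorname{grad}\tau).
$$

Write $u=u_0+\operatorname{grad}p$ and $v=v_0+\operatorname{grad}q$, with $u_0,v_0$ in a fixed complement of the gradients. With columns $\sigma,u_0,p$ and rows $q,v_0,\tau$, the terms form the array

$$
\begin{pmatrix}
m(\operatorname{grad}\sigma,\operatorname{grad}q)&0&0\\
m(\operatorname{grad}\sigma,v_0)&m(\operatorname{curl}u_0,\operatorname{curl}v_0)&0\\
0&m(u_0,\operatorname{grad}\tau)&m(\operatorname{grad}p,\operatorname{grad}\tau)
\end{pmatrix}.
$$

The zeros above the diagonal follow from $\operatorname{curl}\operatorname{grad}=0$ and require no orthogonality. The same variables therefore serve for both inner products, and the preconditioned operator is triangular as well.

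Triangular reductions of a single system are known. The closest work is that of Boon [4], who uses a Poincaré operator to split the mixed Hodge-Laplace problem into positive definite problems that are solved in succession. For general saddle-point matrices, the corresponding device is the null-space method, or antitriangular factorization [12]. Keller, Gould and Wathen [10] obtain preconditioned eigenvalues by reducing two matrices in one null-space basis, in the case where they have the same constraint block. Mass-lumping changes that block. Our contribution is to observe that a common, $h$-uniformly stable reduction nevertheless exists, and that it proves all three theorems of [7] and identifies the spectrum.

Section 2 fixes the notation and the three problems. Section 3 contains the complete proof of spectral equivalence. In Section 4, we draw a consequence for GMRES in the Sobolev inner product with exact lumped solves.

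## 2 Continuous Framework

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz polytope that is topologically trivial, so that it has the Betti numbers of a ball.

### 2.1 Differential Forms

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of differential forms, with forms of different degrees taken to be orthogonal. The exterior derivative is $\mathsf d$, and the Sobolev norm is given by

$$
\|u\|_{H\Lambda}^2:=\|u\|^2+\|\mathsf du\|^2 .
$$

For $0\le k<n$, the space $\mathring H\Lambda^k$ consists of the $k$-forms of finite Sobolev norm with vanishing trace. For $k=n$, we use this symbol for the square-integrable $n$-forms of zero mean. Spaces of forms of degree outside $\{0,\dots,n\}$ are zero. Products of spaces carry the Hilbert product norm.

### 2.2 Bilinear Forms

Since the inner product will vary, we denote it by $m$. The usual weak formulations correspond to $m=\langle\cdot,\cdot\rangle$.

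**Definition 2.1 (The Three Problems).** The *Hodge-Dirac* form on $\bigoplus_k\mathring H\Lambda^k$ is

$$
a_m(u,v):=m(\mathsf du,v)+m(u,\mathsf dv).\tag{2.1}
$$

On $\mathring H\Lambda^{k-1}\times\mathring H\Lambda^k$, consider

$$
a_m\big((\sigma,u),(\tau,v)\big):=m(\mathsf d\sigma,v)+m(\mathsf du,\mathsf dv)-\varepsilon\,m(\sigma,\tau)+m(u,\mathsf d\tau).\tag{2.2}
$$

This is the *mixed Hodge-Laplacian* if $\varepsilon=1$ and $0\le k\le n$, and the *magnetostatics* form if $\varepsilon=0$ and $k=1$.

## 3 Discrete Setting

Consider a uniformly shape-regular family of simplicial meshes of $\Omega$, indexed by the mesh-width $h$, which we omit from the notation. Let $V_k\subset\mathring H\Lambda^k$ be the space of lowest order Whitney forms, and set

$$
V:=\bigoplus_kV_k,\qquad \mathfrak Z^k:=\{z\in V_k:\mathsf dz=0\},\qquad \mathfrak Z:=\bigoplus_k\mathfrak Z^k .
$$

We quote two textbook properties of these spaces. Both are also taken as given in [7], and neither involves mass-lumping or the forms $a_m$.

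**Proposition 3.1 (Exactness and Poincaré Inequality).**

1. For every $k$, we have $\mathfrak Z^k=\mathsf dV_{k-1}$. In particular, $\mathfrak Z^0=\{0\}$.
2. There is a constant $c_P$, independent of $h$, such that $\|u\|\le c_P\|\mathsf du\|$ whenever $u\in V_k$ is $L^2$-orthogonal to $\mathfrak Z^k$.

See [1, Chapter 5], and for the second statement specifically [1, Theorem 5.2] or [2, Theorem 3.6]. The bounded commuting projections behind these results are constructed in [5] for essential boundary conditions and shape-regular meshes.

By Proposition 3.1, $\mathsf d$ maps the $L^2$-orthogonal complement of $\mathfrak Z^k$ in $V_k$ bijectively onto $\mathfrak Z^{k+1}$. Denote the inverse, in every degree, by $\mathsf K$ (cf. [8, Section 3.3]). Then $\mathsf d\mathsf Kw=w$ and $\|\mathsf Kw\|\le c_P\|w\|$ for $w\in\mathfrak Z$. Each $u\in V_k$ has a unique representation

$$
u=z+\mathsf Kw,\qquad z\in\mathfrak Z^k,\quad w\in\mathfrak Z^{k+1},\tag{3.1}
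$$

namely its $L^2$ Hodge decomposition, and $\mathsf du=w$. Since $\|u\|_{H\Lambda}^2=\|z\|^2+\|\mathsf Kw\|^2+\|w\|^2$, we have

$$
\|z\|^2+\|w\|^2\le\|u\|_{H\Lambda}^2\le(1+c_P^2)\big(\|z\|^2+\|w\|^2\big).\tag{3.2}
$$

Summing over $k$ gives the same statements for $u\in V$ and $z,w\in\mathfrak Z$.

### 3.1 Mass-Lumping

Each $V_k$ carries a second, mass-lumped inner product. We write $[\![\cdot,\cdot]\!]$ for these inner products and for their direct sum on $V$. The following is [7, Assumption 3.1].

**Assumption 3.2 (Norm Equivalence).** For some $c_-,c_+>0$ that do not depend on $h$,

$$
c_-^2\,[\![u,u]\!]\le\|u\|^2\le c_+^2\,[\![u,u]\!]\qquad\forall u\in V.
$$

From now on, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $c_P$, $c_-$ and $c_+$, and $a\sim b$ means $a\lesssim b\lesssim a$.

**Definition 3.3 (Discrete Operators).** Let $X:=V$ for (2.1) and $X:=V_{k-1}\times V_k$ for (2.2), in both cases with the $H\Lambda$ norm. The FEEC operator $\mathsf A:X\to X'$ and the mass-lumped operator $\widetilde{\mathsf A}:X\to X'$ are the maps $\xi\mapsto a_m(\xi,\cdot)$ for $m=\langle\cdot,\cdot\rangle$ and $m=[\![\cdot,\cdot]\!]$, respectively.

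**Definition 3.4 (Common Triangular Form).** Let $Y=Y_1\times\dots\times Y_N$ be a product of $N\le4$ subspaces of $\mathfrak Z$, with the $L^2$ inner product. Two linear bijections $\Phi,\Psi:Y\to X$ give a *common triangular form* if $\|\Phi x\|_X\sim\|x\|\sim\|\Psi x\|_X$ and, for every inner product $m$ on $V$, there are bilinear forms $b^m_{ij}$ with

$$
a_m(\Phi x,\Psi y)=\sum_{i}m(x_i,y_i)+\sum_{j<i}b^m_{ij}(x_j,y_i)\qquad\forall x,y\in Y.\tag{3.3}
$$

In the next three lemmas, $\Phi$ and $\Psi$ are the parametrization (3.1), up to the order of the variables and a sign. They are therefore bijective, and (3.2) gives the norm equivalences. Only (3.3) has to be checked.

### 3.2 Hodge-Dirac Operator

**Lemma 3.5.** A common triangular form of (2.1) is given by

$$
Y=\mathfrak Z\times\mathfrak Z,\qquad \Phi x=\mathsf Kx_1+x_2,\qquad \Psi y=y_1+\mathsf Ky_2 .
$$

*Proof.* As $\mathsf d\Phi x=x_1$ and $\mathsf d\Psi y=y_2$, we have

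$$
a_m(\Phi x,\Psi y)=m(x_1,y_1)+m(x_2,y_2)+\big[m(x_1,\mathsf Ky_2)+m(\mathsf Kx_1,y_2)\big].\qquad\square
$$

### 3.3 Hodge-Laplacian

**Lemma 3.6.** For $\varepsilon=1$ and $0\le k\le n$, a common triangular form of (2.2) is given by $Y=\mathfrak Z^k\times\mathfrak Z^{k+1}\times\mathfrak Z^{k-1}\times\mathfrak Z^k$ and

$$
\Phi x=(\mathsf Kx_1+x_3,\ \mathsf Kx_2+x_4),\qquad \Psi y=(\mathsf Ky_4-y_3,\ y_1+\mathsf Ky_2).
$$

*Proof.* For $(\sigma,u)=\Phi x$ and $(\tau,v)=\Psi y$, we have $\mathsf d\sigma=x_1$, $\mathsf du=x_2$, $\mathsf dv=y_2$ and $\mathsf d\tau=y_4$. For either value of $\varepsilon$, (2.2) is thus the sum of the entries of

$$
\begin{pmatrix}
m(x_1,y_1)&0&0&0\\
m(x_1,\mathsf Ky_2)&m(x_2,y_2)&0&0\\
\varepsilon\,m(\mathsf Kx_1,y_3)&0&\varepsilon\,m(x_3,y_3)&0\\
-\varepsilon\,m(\mathsf Kx_1,\mathsf Ky_4)&m(\mathsf Kx_2,y_4)&-\varepsilon\,m(x_3,\mathsf Ky_4)&m(x_4,y_4)
\end{pmatrix}.\tag{3.4}
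$$

For $\varepsilon=1$, this is (3.3). $\square$

Some factors of $Y$ may be zero, as happens for $k=0$ and $k=n$. The corresponding rows and columns are then empty.

### 3.4 Magnetostatics

**Lemma 3.7.** The maps of Lemma 3.6 also give a common triangular form for $\varepsilon=0$ and $k=1$.

*Proof.* Setting $\varepsilon=0$ removes only $m(x_3,y_3)$ from the diagonal of (3.4). This term vanishes anyway, because $Y_3=\mathfrak Z^0=\{0\}$. $\square$

### 3.5 Spectral Equivalence

**Theorem 3.8 (Stability and Spectral Equivalence).** Let Assumption 3.2 hold in the setting of this section. For each of the three problems, $\mathsf A$ and $\widetilde{\mathsf A}$ are invertible, and they and their inverses have norms $\lesssim1$. The operator $\mathsf T:=\widetilde{\mathsf A}^{-1}\mathsf A$ satisfies

$$
\kappa(\mathsf T):=\|\mathsf T\|_{X\to X}\|\mathsf T^{-1}\|_{X\to X}\lesssim1,
$$

and all its eigenvalues lie in the real interval $[c_-^2,c_+^2]$. In particular, the spectral radii satisfy

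$$
\rho(\mathsf T)\le c_+^2,\qquad\rho(\mathsf T^{-1})\le c_-^{-2}.
$$

*Proof.* The Cauchy-Schwarz inequality and Assumption 3.2, applied to each term of $a_m$, give $\|\mathsf A\|,\|\widetilde{\mathsf A}\|\lesssim1$.

Take $\Phi$ and $\Psi$ from Lemma 3.5, 3.6 or 3.7. Identify $Y'$ with $Y$ through the $L^2$ inner product, let $\Psi':X'\to Y$ be the dual map, and put

$$
\mathsf B:=\Psi'\mathsf A\Phi,\qquad\widetilde{\mathsf B}:=\Psi'\widetilde{\mathsf A}\Phi .
$$

Both operators have norm $\lesssim1$, and both are block lower triangular by (3.3). The diagonal blocks of $\mathsf B$ are identities. Those of $\widetilde{\mathsf B}$ are the mass operators $\mathsf M_i:Y_i\to Y_i$ defined by

$$
\langle\mathsf M_iz,w\rangle=[\![z,w]\!]\qquad\forall z,w\in Y_i.
$$

These are self-adjoint, with eigenvalues in $[c_+^{-2},c_-^{-2}]$ by Assumption 3.2.

Hence $\widetilde{\mathsf B}x=f$ is solved uniquely by forward substitution:

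$$
x_i=\mathsf M_i^{-1}\Big(f_i-\sum_{j<i}\widetilde{\mathsf B}_{ij}x_j\Big),\qquad\text{so that}\qquad\|x_i\|\lesssim\|f\|+\sum_{j<i}\|x_j\|.
$$

There are at most four steps, so $\|\widetilde{\mathsf B}^{-1}\|\lesssim1$. In the same way, $\|\mathsf B^{-1}\|\lesssim1$. It follows that $\mathsf A^{-1}=\Phi\mathsf B^{-1}\Psi'$ and $\widetilde{\mathsf A}^{-1}=\Phi\widetilde{\mathsf B}^{-1}\Psi'$ have norms $\lesssim1$, and then so do $\mathsf T$ and $\mathsf T^{-1}$.

Finally,

$$
\Phi^{-1}\mathsf T\Phi=\widetilde{\mathsf B}^{-1}\mathsf B\tag{3.5}
$$

is block lower triangular with diagonal blocks $\mathsf M_i^{-1}$. Its eigenvalues are those of these blocks, which lie in $[c_-^2,c_+^2]$. $\square$

**Remark 3.9.** Theorem 3.8 contains Theorems 3.14, 3.17 and 3.20 of [7]. The isomorphisms $\bar{\mathsf I}_h$ in those statements are identity maps of the underlying vector spaces, so the lumped operator composed with $\bar{\mathsf I}_h$ and its dual is our $\widetilde{\mathsf A}$. The Hodge-Laplace form in [7] is the negative of (2.2), and this sign cancels in $\mathsf T$.

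**Remark 3.10.** Equation (3.5) determines the spectrum exactly. Counted with algebraic multiplicity, the eigenvalues of $\mathsf T$ are those of the mass matrix problems

$$
z\in Y_i\setminus\{0\},\qquad\langle z,w\rangle=\lambda\,[\![z,w]\!]\quad\forall w\in Y_i,\qquad i=1,\dots,N.
$$

They depend only on how the mass-lumping acts on closed forms.

## 4 Preconditioning

Spectral equivalence by itself does not bound GMRES iteration counts, as noted in [7, Remark 3.2]. The triangular form does give such a bound when the lumped system is solved exactly.

**Corollary 4.1 (Error Operator and GMRES).** Under the hypotheses of Theorem 3.8, let

$$
\omega:=\frac{2}{c_+^2+c_-^2},\qquad q:=\frac{c_+^2-c_-^2}{c_+^2+c_-^2}<1 .
$$

Then $\|(\mathrm{Id}-\omega\mathsf T)^\ell\|_{X\to X}\lesssim\ell^3q^{\ell-3}$ for all $\ell\ge4$. If unrestarted GMRES in the inner product of $X$ is applied to $\mathsf T\xi=\widetilde{\mathsf A}^{-1}g$ with $g\in X'$, its residuals satisfy

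$$
\|r_\ell\|_X\lesssim\ell^3q^{\ell-3}\|r_0\|_X\qquad\forall\ell\ge4.
$$

*Proof.* By (3.5), $\Phi^{-1}(\mathrm{Id}-\omega\mathsf T)\Phi=\mathsf D+\mathsf L$, where $\mathsf D$ is block diagonal and $\mathsf L$ is strictly block lower triangular. The blocks $\mathrm{Id}-\omega\mathsf M_i^{-1}$ of $\mathsf D$ are self-adjoint with eigenvalues in $[-q,q]$. Thus $\|\mathsf D\|\le q$, and $\|\mathsf L\|\lesssim1$ because $\|\mathsf T\|\lesssim1$.

Since $N\le4$, a product of factors $\mathsf D$ and $\mathsf L$ vanishes if it contains $\mathsf L$ four or more times. Expanding the power gives

$$
\|(\mathsf D+\mathsf L)^\ell\|\le\sum_{i=0}^{3}\binom{\ell}{i}\|\mathsf L\|^iq^{\ell-i}\lesssim\ell^3q^{\ell-3}.
$$

The first claim follows from $\|\Phi\|\,\|\Phi^{-1}\|\lesssim1$. GMRES minimizes $\|p(\mathsf T)r_0\|_X$ over polynomials $p$ of degree at most $\ell$ with $p(0)=1$, see [13]. Choosing $p(t)=(1-\omega t)^\ell$ proves the second claim. $\square$

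**Remark 4.2.** The experiments in [7] use restarted, right-preconditioned GMRES with a multigrid cycle in place of $\widetilde{\mathsf A}^{-1}$. Corollary 4.1 makes no claim about that algorithm.

## 5 Conclusion

For trivial topology and $h$-uniformly equivalent inner products, each of the three FEEC systems becomes block triangular in the same variables as its mass-lumped counterpart. Stability and the condition number bound follow by forward substitution, and the eigenvalues can be read off the diagonal. The proof needs no Hodge decomposition or Poincaré inequality for the lumped inner product, and no stability theorem for either discretization. The convergence of the multigrid cycles of [7] is a separate question, which we have not addressed.
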